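# Edgeworth Expansions of the Efficient Robbins–Monro Process with Discrete Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Robbins–Monro recursion $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ for the zero $\vartheta$ of $f$ has minimal asymptotic variance if $af'(\vartheta)=1$. It then agrees to first order with a sample mean of the errors. We ask whether it inherits the obstructions that discrete errors pose to Edgeworth expansions of a mean. Let $f$ be smooth near $\vartheta$ with $f''(\vartheta)\ne0$, let the errors be i.i.d. and discrete with all moments finite, and let the recursion satisfy a stability condition. For non-lattice errors we prove expansions of every order, in powers of $1/\sqrt n$ and $\log n$. For lattice errors, Esseen's saw-tooth term is replaced, to leading order, by a single wave of size $n^{-1/2-\gamma}$. Here $\gamma>0$ is the real part of the lowest eigenvalue of a complex harmonic oscillator. For bounded errors, and under global conditions on $f$, the amplitude of the wave is non-zero on a non-empty open set of starting values. There the number of valid Edgeworth terms is an explicit function of the curvature of $f$.

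**Key words:** stochastic approximation, Robbins–Monro procedure, Edgeworth expansion, lattice distribution, complex harmonic oscillator.

**Mathematics Subject Classification:** 62L20, 62E20.

## 1. INTRODUCTION

This paper studies the Robbins–Monro (R–M) process at its most efficient gain, a case excluded from the Edgeworth theory of Dippon [3, 4].

Robbins and Monro [14] estimate the zero $\vartheta$ of a regression function $f$ by
$$X_{n+1}=X_n-\frac an\big(f(X_n)-V_n\big),\tag{1}$$
where the $V_n$ are observation errors with variance $\sigma^2$. Put $A=f'(\vartheta)$ and $B=f''(\vartheta)$. For $aA>1/2$ the process is asymptotically normal (Sacks [15]), and the asymptotic variance is smallest for $aA=1$. The Berry–Esseen theorem of Renz [12] and the one-term expansion of [4] require $aA>1$, and the two-term expansion of [4] requires $aA>3/2$.

If $aA=1$ and $f$ is linear, then $X_{n+1}-\vartheta$ is exactly the mean of $V_1/A,\dots,V_n/A$. For lattice errors its distribution function contains Esseen's saw-tooth term of order $n^{-1/2}$ [7]. What becomes of this term when $f$ is curved?

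We answer this for stable recursions with $B\ne0$, locally smooth $f$, and errors having all moments. If the errors lie on a lattice of maximal span $h$, the saw-tooth is damped by the complex power $n^{-\lambda}$, where
$$\lambda=\frac14\left(\sqrt{1+8\pi i\beta}-1\right),\qquad \beta=\frac{\sigma^2B}{hA^2},\tag{2}$$
and only its first harmonic survives at that order (Theorem 4). Thus a one-term expansion always holds, and further terms become valid one by one as $|\beta|$ passes explicit thresholds. The thresholds cannot be lowered (Proposition 5 and Corollary 6). For discrete non-lattice errors, expansions of every order hold without any Diophantine condition (Theorem 3). This is impossible for a mean of errors with finite support.

The closest result known to us is that of Götze and van Zwet [8]. For a self-normalized lattice sum they found an oscillating term whose harmonics are damped by the nonlinearity, but which keeps the order $n^{-1/2}$. For sums of independent discrete variables, the breakdown of Edgeworth expansions was analyzed by Dolgopyat and Fernando [5] and by Dolgopyat and Hafouta [6]; as in [6], the decisive quantity below is the characteristic function near resonant frequencies. In stochastic approximation, the local limit theorems of Konakov, Mammen and Huang [9] assume smooth error densities. Belomestny, Naumov and Samsonov [1] exhibit the effect of the curvature bias on the normal approximation of averaged iterates.

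**Some Notation.** $\Phi$ and $\phi$ are the standard normal distribution function and density, $\langle u\rangle=\int u\phi$, and $H_p$ are the monic Hermite polynomials for the weight $\phi$. Square roots are principal values. $O(n^{-\infty})$ means $O(n^{-N})$ for every $N$. The positive constants $K$ and $c$ may change from line to line.

## 2. ASYMPTOTIC EXPANSIONS AT THE EFFICIENT GAIN

Our assumptions are as follows.

**Condition 1** (The efficient R–M process). *The function $f$ is measurable, and infinitely differentiable near $\vartheta$, with $f(\vartheta)=0$, $A>0$ and $B\neq0$. The errors $V,V_1,V_2,\dots$ are i.i.d., independent of $X_1$, and have mean zero, variance $\sigma^2$ and finite moments of all orders. The law of $V$ has at least two atoms. The process $(X_n)$ is given by* (1) *with $a=1/A$.*

**Condition 2** (Stability). *For every $\eta>0$, $P(|X_n-\vartheta|>\eta)=O(n^{-\infty})$.*

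We check in Section 3 that, given Condition 1, stability holds in each of two cases. The first is the quasi-linear case of [4].

- **(S1)** $K_1|x-\vartheta|\le\operatorname{sgn}(x-\vartheta)f(x)\le K_2|x-\vartheta|$ with $K_1>0$, and $X_1$ has all moments.
- **(S2)** $f$, $V$ and $X_1$ are bounded, and $\inf_{|x-\vartheta|>\eta}\operatorname{sgn}(x-\vartheta)f(x)>0$ for every $\eta>0$.

Put
$$F_n(x)=P\left(\frac{A\sqrt n}{\sigma}(X_{n+1}-\vartheta)\le x\right),\qquad b=\frac{\sigma B}{2A^2}.$$
The Edgeworth approximations have the form
$$\Psi_{n,r}(x)=\Phi(x)+\sum_{j=1}^r n^{-j/2}p_j(x,\log n)\phi(x).$$
The real polynomials $p_j$ are constructed in Lemma 12. They depend on $f$ and on the laws of $V$ and $X_1$. With a constant $c_0$,
$$p_1(x,\log n)=b\log n+c_0-\left(\frac{EV^3}{6\sigma^3}-b\right)(x^2-1).\tag{3}$$

**Theorem 3.** *Suppose that Conditions* 1 *and* 2 *hold and that $V$ is non-lattice. Then, for every $r\ge1$,*
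$$\sup_x|F_n(x)-\Psi_{n,r}(x)|=o(n^{-r/2}).\tag{4}$$

**Theorem 4.** *Suppose that Conditions* 1 *and* 2 *hold and that $V$ takes its values in $v+h\mathbb Z$, with $h$ maximal. Define $\lambda$ by* (2) *and put $\gamma=\operatorname{Re}\lambda>0$. There is a constant $\Gamma\in\mathbb C$ such that, for every $r\ge1$ and uniformly in $x$,*
$$F_n(x)=\Psi_{n,r}(x)+R_n(x)+o(n^{-r/2})+o(n^{-1/2-\gamma}),$$
*where*
$$R_n(x)=-\frac{h\,\phi(x)}{\pi\sigma\sqrt n}\operatorname{Im}\left[\Gamma\,n^{-\lambda}e^{-\lambda x^2}e^{-2\pi i(\sigma\sqrt n\,x-nv)/h}\right].$$

For $\lambda=0$ and $\Gamma=1$ this expression is the first harmonic of Esseen's term. The next result shows that the wave really occurs.

**Proposition 5.** *Let $f$ and $V$ be as in Condition* 1, *with $V$ bounded and lattice. Suppose that $f$ is continuous and $\limsup_{|x|\to\infty}|f(x)/x|<A$. Then there is a bounded continuous function $\Gamma_0\not\equiv0$ such that $\Gamma=E\Gamma_0(X_1)$ whenever Condition* 2 *holds. In particular, if $f$ is as in* (S1) *or* (S2), *then $\Gamma\ne0$ for a non-empty open set of constant starting values.*

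Any $f$ from Condition 1 meets these requirements once it is continued by constants outside a small interval around $\vartheta$. They therefore place no restriction on its local shape.

**Corollary 6.** *Under the assumptions of Theorem* 4, *the expansion* (4) *holds if*
$$2\pi|\beta|>(2r-1)\sqrt{r(r-1)}.\tag{5}$$
*If $\Gamma\ne0$, it holds for no other $r$. In that case every sequence of real polynomials $\pi_n$ of bounded degree satisfies*
$$\liminf_{n\to\infty}\,n^{1/2+\gamma}\sup_x|F_n(x)-\Phi(x)-\pi_n(x)\phi(x)|\ \ge\ \frac{h|\Gamma|}{\pi\sigma\sqrt{2\pi}},$$
*and $\Psi_{n,r}$ attains this bound as a limit when $r\ge1+2\gamma$.*

**Remark 7.** (a) *Confidence intervals.* Since $p_1$ is even in $x$, the interval with endpoints $X_{n+1}\pm x\sigma/(A\sqrt n)$ has, in the setting of Theorem 4, coverage probability $2\Phi(x)-1+O(n^{-1/2-\gamma}+n^{-1}\log^Kn)$.

(b) *The starting value.* By Proposition 5, the wave can occur even if $X_1$ has a smooth density.

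(c) *The first polynomial.* The logarithm in (3) corresponds to the pole of the constant $k_{1,2}$ of [4] at $aA=1$. We derive (3) directly. Formally putting $aA=1$ in $k_{3,1}$ of [4] would give one third of our curvature contribution to the skewness.

As an example, let $N_n$ be i.i.d. Bernoulli variables with mean $p\in(0,1)$. The stochastic gradient recursion for the log odds, run with the efficient gain, is
$$X_{n+1}=X_n-\frac1{np(1-p)}\left(\frac{e^{X_n}}{1+e^{X_n}}-N_n\right).$$

**Corollary 8.** *Let $p\ne1/2$. For this recursion the expansion* (4) *with $r=1$ holds for all constant starting values. With $r=2$ it holds for all of them if and only if*
$$\min(p,1-p)<\frac12-\frac3{2\sqrt2\,\pi}=0.1623\ldots$$
*With $r=3$ it fails for some starting value, whatever $p$ is.*

The breakdown is not caused by jumps of $F_n$. This follows from our last result, which takes the place of Cramér's condition.

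**Proposition 9.** *Under Conditions* 1 *and* 2, *for any $0<\epsilon<K_0$,*
$$\sup_{n^\epsilon\le|\tau|\le n^{K_0}}\left|Ee^{i\tau nA(X_{n+1}-\vartheta)/\sigma}\right|=O(n^{-\infty}).$$
*In particular, $\sup_xP(X_{n+1}=x)=O(n^{-\infty})$.*

## 3. PROOFS

We compare the transition operators of the process, weighted by a Fourier factor, with a Feynman–Kac semigroup. The comparison error is an expectation of the same kind as the one being estimated, so each bound can be fed back to improve itself. Very high frequencies are treated separately, by rearranging the errors.

We use Rio's inequality [13]: if $p\ge2$ and $E(Y\mid X)=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{6}$$

*Verification of Condition* 2. Take $\vartheta=0$. Under (S1), inequality (6) gives $\|X_{n+1}\|_p^2\le(1-aK_1/n)^2\|X_n\|_p^2+K/n^2$ for large $n$. Hence $\|X_n\|_p=O(n^{-c})$ with $c$ independent of $p$, and Markov's inequality applies.

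Under (S2), let $k=\lceil n^\epsilon\rceil$, so that $|X_k|\le K(1+\epsilon\log n)$. By Hoeffding's inequality, outside an event of probability $O(n^{-\infty})$ all sums $\sum_{l=m}^{n-1}aV_l/l$ with $m\ge k$ are at most $\eta/4$ in modulus. Suppose that nevertheless $X_n>\eta$. Let $m\ge k$ be minimal with $X_m,\dots,X_n>\eta/2$. If $m>k$, then $X_n\le\eta/2+K/k+\eta/4$. If $m=k$, then $X_n\le K(1+\epsilon\log n)-c\log(n/k)$. Both are impossible for small $\epsilon$ and large $n$. The case $X_n<-\eta$ is symmetric. □

**Standardization.** Put $\xi_n=V_n/\sigma$ and
$$U_n=\frac{X_{n+1}-\vartheta}{a\sigma},\qquad Z_n=\sqrt n\,U_n,\qquad W_n=nU_n.$$
Then $F_n$ is the distribution function of $Z_n$, and
$$U_n=U_{n-1}+\frac{\xi_n-\tilde f(U_{n-1})}n,\qquad \tilde f(x):=\frac{f(\vartheta+a\sigma x)}\sigma=x+bx^2+O(x^3).$$
Fix a small $\eta>0$ and $g\in C_c^\infty(\mathbb R)$ with $|g'|\le1/4$ and $\tilde f(x)=x+g(x)$ for $|x|\le\eta$. On $\{|U_n|\le\eta\}$ we have
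$$W_{n+1}=W_n+\xi_{n+1}-g(W_n/n).\tag{7}$$
Thus the process obeys (7) from time $k$ on with probability $1-O(k^{-\infty})$.

**Lemma 10.** *For every $p\ge 2$, $\sup_nE[|Z_n|^p;|U_n|\le\eta]<\infty$. Consequently $P(|W_n|>n^{3/4})=O(n^{-\infty})$.*

*Proof.* Let $k=\lceil n^{1/3}\rceil$. On $\{|U_k|\le\eta\}$ continue the process from time $k$ by (7), and off that event set it equal to zero. For the resulting $U'_l$, inequality (6) gives
$$\|U_l'\|_p^2\le\left(1-\tfrac3{4l}\right)^2\|U'_{l-1}\|_p^2+K/l^2.$$
Hence $\|U'_n\|_p^2\le K(k/n)^{3/2}+K/n\le K/n$. Since $P(U_n\ne U_n')=O(n^{-\infty})$, the assertions follow. □

**Tame families.** Consider a family of smooth functions $u:\mathbb R\to\mathbb C$, each member carrying a frequency $\tau\in\mathbb R$ and a weight $\Lambda\ge1+|\tau|$. Call it *tame* if for every $m\ge0$ there is a $K$ such that all members satisfy
$$|u^{(m)}(z)|\le K\Lambda^K(1+|z|)^K.$$
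Functions derived from a member inherit its $\tau$ and $\Lambda$, and further parameters such as $n$ or $t$ become indices of the family. For functions, $\mathcal O(\alpha)$ denotes $\alpha$ times a tame family. For numbers it denotes a quantity bounded by $K\Lambda^K\alpha$. All statements about $u$ below are asserted for *every* tame family, with constants depending on the family.

Let $\xi,\xi'$ be independent copies of $\xi_1$, and put
$$\chi=\chi(\tau)=Ee^{i\tau\xi},\qquad \delta=\delta(\tau)=1-|\chi|^2=E|e^{i\tau\xi}-\chi|^2=E[1-\cos\tau(\xi-\xi')].$$
Since $\chi'=iE[\xi(e^{i\tau\xi}-\chi)]$, we have $|\chi'|\le\delta^{1/2}$. The basic functionals are
$$\mu_n(u)=\mu_n^\tau(u)=E\big[e^{i\tau W_n}u(Z_n);\,|U_n|\le\eta\big].$$
Lemma 10 gives $\mu_n(u)=\mathcal O(1)$.

With $\varepsilon=n^{-1/2}$ and $\zeta=(z+\varepsilon\xi-\varepsilon g(\varepsilon z))/\sqrt{1+\varepsilon^2}$, define
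$$T_nu(z)=e^{-i\tau g(\varepsilon z)}E[e^{i\tau\xi}u(\zeta)],\qquad S_nu(z)=e^{-i\tau g(\varepsilon z)}Eu(\zeta).$$
If $|U_n|\le\eta$ or $|U_{n+1}|\le\eta$, then $|Z_{n+1}|\le K(\sqrt n+|\xi_{n+1}|)$. So (7), Condition 2 and the Cauchy–Schwarz inequality yield
$$\mu_{n+1}(u)=\mu_n(T_nu)+\mathcal O(n^{-\infty}).\tag{8}$$
Taylor's formula in $\varepsilon$ gives, for every $J\ge3$,
$$S_nu=u+\frac1nLu+\sum_{j=3}^{J-1}n^{-j/2}D_ju+\mathcal O(n^{-J/2}),\qquad Lu=\frac12u''-\frac z2u'-ib\tau z^2u.\tag{9}$$
The $D_j$ are differential operators whose coefficients are polynomials in $z$ and $\tau$. For $\tau=0$,
$$D_3u=\tfrac16E\xi^3\,u'''-bz^2u'.$$
Moreover, $u(\zeta)-u(z)-\varepsilon\xi u'(z)$ and each of its $z$-derivatives are bounded by $K\varepsilon^2\Lambda^K(1+|z|+|\xi|)^K$. Multiplying by $e^{i\tau\xi}-\chi$ and taking expectations, we obtain
$$T_nu=\chi S_nu+\mathcal O\big(n^{-1/2}|\chi'|+n^{-1}\delta^{1/2}\big).\tag{10}$$

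**The limiting semigroup.** Let $Y$ be the Ornstein–Uhlenbeck process with generator $\frac12\partial^2-\frac z2\partial$, and put
$$P_tu(z)=E\left[e^{-ib\tau\int_0^tY_s^2ds}\,u(Y_t)\,\Big|\,Y_0=z\right].$$
The generator $L$ of this semigroup is, up to conjugation and a shift, a complex harmonic oscillator; see Davies [2]. Set
$$\kappa=\sqrt{1+8ib\tau},\qquad\lambda(\tau)=\frac{\kappa-1}4,\qquad\gamma(\tau)=\operatorname{Re}\lambda(\tau),\qquad\psi(z)=e^{-\lambda(\tau)z^2}.$$
As $|\tau|$ grows, $\gamma(\tau)$ increases strictly from $0$ to $\infty$. In the lattice case put $\omega=2\pi\sigma/h$. Then $\lambda(\omega)$ and $\gamma(\omega)$ are the $\lambda$ and $\gamma$ of Theorem 4. Direct computation shows that
$$(L+\lambda(\tau))(\psi q)=\psi\left(\tfrac12q''-\tfrac\kappa2zq'\right).\tag{11}$$

**Lemma 11.** *The following hold uniformly in $t\ge0$.*

(a) $P_tu=\mathcal O(e^{-\gamma(\tau)t})$.

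(b) *For fixed $\tau\ne0$,* $P_tu=\sqrt\kappa\,e^{-\lambda(\tau)t}\langle u\psi\rangle\psi+\mathcal O(e^{-(\gamma(\tau)+1/2)t})$.

(c) *For $\tau=0$ and every integer $D\ge1$,* $P_tu=\sum_{p<D}e^{-pt/2}\langle uH_p\rangle H_p/p!+\mathcal O(e^{-Dt/2})$.

*Proof.* For bounded $t$ it suffices to show that $P_tu$ is tame. This follows by differentiating under the expectation, since $Y_s-ze^{-s/2}$ does not depend on $z$.

Let $t\ge1$ and $\varrho=e^{-\kappa t/2}$, so that $|\varrho|\le e^{-t/2}$. By Mehler's formula, $P_t$ has the kernel
$$\frac{e^{-\lambda(\tau)t}\sqrt\kappa}{\sqrt{2\pi(1-\varrho^2)}}\,e^{Q(z,y)},\qquad Q(z,y)=\lambda(\tau)(y^2-z^2)-\frac{\kappa(y-\varrho z)^2}{2(1-\varrho^2)}.$$
Indeed, if $ib\tau$ is replaced by a positive number, this follows from (11), and it extends to the closed right half-plane by analyticity and continuity.

By the definition of $P_t$, the modulus of the kernel is at most the kernel for $\tau=0$, whose quadratic form we call $Q_0$. Replacing $(z,y)$ by large multiples shows that $\operatorname{Re}Q\le Q_0$. Differentiation in $z$ only produces factors that are polynomially bounded in $\Lambda$, $y$ and $z$. This proves (a).

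For fixed $\tau\ne0$, the coefficients of $Q$ differ by $O(|\varrho|)$ from those of $-\lambda(\tau)(y^2+z^2)-y^2/2$, whose real part is negative definite. This proves (b).

For $\tau=0$ we have $P_tu(z)=\int u(\varrho z+\sqrt{1-\varrho^2}\,y)\phi(y)\,dy$. Taylor's formula in $\varrho\in[0,e^{-1/2}]$ gives (c), the coefficients being those of Mehler's Hermite series. □

Define linear functionals by $d_1=\mu_1$ and $d_{k+1}(u)=\mu_{k+1}(u)-\chi\mu_k(P_{\log(1+1/k)}u)$. Telescoping gives
$$\mu_n(u)=\sum_{k=1}^n\chi^{n-k}d_k\big(P_{\log(n/k)}u\big).\tag{12}$$
By Itô's formula, $P_tu=\sum_{m<J}t^mL^mu/m!+\mathcal O(t^J)$ for $t\le1$. Together with (8)–(10), this shows that
$$d_{k+1}(u)=\big(k^{-3/2}+k^{-1/2}|\chi'|+k^{-1}\delta^{1/2}\big)\,\mu_k(u_k)+\mathcal O(k^{-\infty})\tag{13}$$
for a tame family $(u_k)$.

**Lemma 12.** *There are real polynomials $p_j$, with $p_1$ as in* (3), *such that for every $r$*
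$$\mu_n^0(u)=\int u\,d\Psi_{n,r}+\mathcal O(n^{-r/2-1/4}).$$

*Proof.* Let $\mathcal E$ consist of the finite real linear combinations of the sequences of functionals $u\mapsto n^{-j/2}(\log n)^l\langle uH_p\rangle$, with integers $j,l,p\ge0$. We show by induction on $\rho=-\frac14,\frac14,\frac34,\dots$ that
$$\mu_n(u)=\nu_n(u)+\mathcal O(n^{-\rho})\quad\text{for some }\nu\in\mathcal E.$$
For $\rho=-\frac14$ take $\nu=0$.

Assume the claim for $\rho$. By (9), the difference $S_ku-P_{\log(1+1/k)}u$ has a complete expansion in $k^{-3/2},k^{-2},\dots$, whose coefficients are differential operators with polynomial coefficients applied to $u$. Using (8), the hypothesis and integration by parts, we get
$$d_k(u)=k^{-3/2}\nu'_k(u)+e_k(u),\qquad \nu'\in\mathcal E,\quad e_k(u)=\mathcal O(k^{-\rho-3/2}).$$
Insert this into (12). Since $\langle H_pP_tu\rangle=e^{-pt/2}\langle uH_p\rangle$, the first part contributes multiples of
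$$\langle uH_p\rangle\, n^{-p/2}\sum_{k\le n}k^{(p-j-3)/2}(\log k)^l.\tag{14}$$
By the Euler–Maclaurin formula, these lie in $\mathcal E$ up to errors of any prescribed polynomial order.

For the second part use Lemma 11(c) with $D=2\rho+\frac32$. For $p<D$ the series $\sum_kk^{p/2}e_k(H_p)$ converges, with tail $O(n^{p/2-\rho-1/2})$. So the $p$th term contributes a constant multiple of $n^{-p/2}\langle uH_p\rangle$, plus $\mathcal O(n^{-\rho-1/2})$. The remainder contributes
$$\mathcal O\Big(\sum_{k\le n}k^{-\rho-3/2}(k/n)^{\rho+3/4}\Big)=\mathcal O(n^{-\rho-1/2}).$$
This completes the induction.

Testing with $u=H_p$ shows that the coefficients with $j/2<\rho$ do not change at later steps. Testing with $u=1$ shows that the only term with $p=0$ is $\langle u\rangle$. Since $H_p\phi=-(H_{p-1}\phi)'$, the expansion has the asserted form.

Finally, at the step $\rho=\frac14$ we may take
$$\nu_k'(u)=\langle D_3u\rangle=-b\langle uH_1\rangle+\left(\tfrac16E\xi^3-b\right)\langle uH_3\rangle.$$
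In (14) the two terms acquire the factors $n^{-1/2}(\log n+\text{const})$ and $n^{-1/2}$, up to negligible errors. Since $D=2$, the $e_k$ affect $p_1$ only through $c_0$. This gives (3). □

**Lemma 13.** (a) *For every $m$, $\mu_n^\tau(u)=\mathcal O((1+n\delta(\tau))^{-m})$.*

(b) *Fix $\rho>0$. Then $\mu_n^\tau(u)=\mathcal O(n^{-\rho})$ uniformly over all $(\tau,n)$ with*
$$\delta'(\tau)=0,\qquad\delta(\tau)\le n^{-4/5},\qquad\gamma(\tau)\ge\rho.$$

(c) *In the lattice case there is a $\Gamma\in\mathbb C$ such that*
$$\mu_n^\omega(u)=\Gamma\chi(\omega)^nn^{-\lambda}\langle u\psi\rangle+\mathcal O(n^{-\gamma-1/4}).$$

*Proof.* (a) The claim holds for $m=0$, and we pass from $m$ to $m+\frac12$. We may assume $n\delta\ge2$. For $n/2\le k<n$, formulas (9) and (10) give $T_ku=\chi u+\mathcal O(\sqrt{\delta/n})$. Hence, by (8) and the hypothesis,
$$\mu_{k+1}(u)=\chi\mu_k(u)+\mathcal O\big(\sqrt{\delta/n}\,(n\delta)^{-m}\big).$$
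Iterate this from $k=\lceil n/2\rceil$, using $|\chi|\le1-\delta/2$. The result is $\mu_n(u)=\mathcal O(e^{-cn\delta}+(n\delta)^{-m-1/2})$.

(b) The real part of $\bar\chi\chi'$ is $-\delta'/2=0$. Its imaginary part is $-E[\xi(1-\cos\tau(\xi-\xi'))]$, which is $O(\delta^{3/4})$ by Hölder's inequality. Hence $|\chi'|\le K\delta^{3/4}$; for $\delta\ge\frac12$ this is trivial. For $k\le n$ the first factor in (13) is therefore $O(k^{-11/10})$, and the pair $(\tau,k)$ again satisfies the assumptions.

Suppose the bound is known with an exponent $\rho_1\in[0,\rho)$, and put $\rho_2=\min(\rho_1+\frac1{20},\rho)$. By (12), (13) and Lemma 11(a),
$$\mu_n(u)=\mathcal O\Big(\sum_{k\le n}k^{-\rho_1-11/10}(k/n)^{\rho_2}\Big)=\mathcal O(n^{-\rho_2}).$$
Starting from $\rho_1=0$, we reach $\rho$ in finitely many steps.

(c) At $\tau=\omega$ we have $\delta=\delta'=\chi'=0$. Part (b) and (13) give $d_k(u)=\mathcal O(k^{-\gamma-3/2})$. Inserting Lemma 11(b) into (12) yields
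$$\mu_n(u)=\sqrt\kappa\,\chi^nn^{-\lambda}\langle u\psi\rangle\sum_{k\le n}\chi^{-k}k^\lambda d_k(\psi)+\mathcal O\big(n^{-\gamma-1/2}\log(n+1)\big).$$
The terms of the sum are $O(k^{-3/2})$. Take $\Gamma=\sqrt\kappa\sum_{k\ge1}\chi^{-k}k^\lambda d_k(\psi)$. □

**Rearranging the errors.** Fix two atoms $y\ne y'$ of $\xi$. If $\xi_{l+1}=y$, recursion (7) acts on $(x,\varepsilon)=(U_l,1/l)$ by
$$(x,\varepsilon)\mapsto\Big(x+\frac\varepsilon{1+\varepsilon}\big(y-x-g(x)\big),\ \frac\varepsilon{1+\varepsilon}\Big).$$
For a word $\mathbf u$ in the letters $y,y'$, compose these maps, reading from left to right, and call the first component $f_{\mathbf u}(x,\varepsilon)$. If $\mathbf u$ has length $\ell$ and mean letter $m$, the composition is
$$\big(x+\ell\varepsilon(m-x-g(x))+O(\varepsilon^2),\ \ \varepsilon-\ell\varepsilon^2+O(\varepsilon^3)\big).\tag{15}$$
Here and in the next lemma, $O(\varepsilon^j)$ stands for $\varepsilon^j$ times a smooth function on $\mathbb R\times[0,1]$. The recursive construction of the words below is borrowed from the semigroup laws of Mal'cev [10] and of Neumann and Taylor [11].

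**Lemma 14.** *For every $j\ge3$ there are words $\mathbf u,\mathbf v$, each a permutation of the other, such that*
$$f_{\mathbf v}-f_{\mathbf u}=\varepsilon^jq(x)+O(\varepsilon^{j+1}),\qquad q(0)\ne0.$$

*Proof.* By (7), the words $yy'$ and $y'y$ satisfy this expansion with $j=2$ and $q=(y-y')g'$. Here $q'(0)=2b(y-y')\ne0$.

Suppose that $\Delta=f_{\mathbf v}-f_{\mathbf u}$ has such an expansion with $j\ge2$ and $(q(0),q'(0))\ne(0,0)$. Let $\mathbf z$ be a single letter, and let $\ell$ and $m$ be the length and mean letter of $\mathbf{uz}$. Evaluating $\Delta$ at the point (15) gives
$$f_{\mathbf{uzv}}-f_{\mathbf{uzu}}=\Delta+\ell\varepsilon^{j+1}\{(m-x-g)q'-jq\}+O(\varepsilon^{j+2}).$$
Linearizing $f_{\mathbf{zu}}$, and using $2j\ge j+2$, gives
$$f_{\mathbf{vzu}}-f_{\mathbf{uzu}}=\Delta-\ell\varepsilon^{j+1}(1+g')q+O(\varepsilon^{j+2}).$$
So the pair $\mathbf{uzv},\mathbf{vzu}$ has an expansion of order $j+1$, whose leading coefficient at $x=0$ is
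$$-\ell\{mq'(0)+(1-j)q(0)\}.$$
This vanishes for at most one $m$, while the two choices of $\mathbf z$ give different values of $m$. □

*Proof of Proposition* 9. We have to estimate $Ee^{i\tau W_n}$. Fix $j\ge\max(3,2K_0+1)$ and words $\mathbf u,\mathbf v$ of length $\ell$ as in Lemma 14. Put
$$k=\big\lceil|2q(0)\tau|^{1/(j-1)}\big\rceil,\qquad M=\lceil\log^2n\rceil.$$
For large $n$ we have $n^c\le k\le n/2$. At a cost $O(n^{-\infty})$ we may assume that (7) holds from time $k$ on.

Divide the errors $\xi_{k+1},\dots,\xi_{2k}$ into consecutive blocks of length $\ell$. Except with probability $O(e^{-ck})$, at least $M$ blocks read $\mathbf u$ or $\mathbf v$. Select the first $M$ of them, and let the $\nu$th consist of $\xi_{l_\nu+1},\dots,\xi_{l_\nu+\ell}$. Condition on $W_k$, on the $l_\nu$, and on all errors outside the selected blocks. Let $e_\nu$ indicate that the $\nu$th selected block reads $\mathbf v$. The two words are equally likely, so $e=(e_\nu)$ is conditionally uniform on $\{0,1\}^M$.

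If $W_l=w$, replacing $\mathbf u$ by $\mathbf v$ in the next $\ell$ steps changes $W_{l+\ell}$ by $k^{1-j}\Delta_l(w)$, where
$$\Delta_l(w)=(k/l)^{j-1}\tilde q(w/l,1/l),\qquad \tilde q(x,\varepsilon)=(1+\ell\varepsilon)\varepsilon^{-j}(f_{\mathbf v}-f_{\mathbf u}).$$
The function $\tilde q$ is smooth, with $\tilde q(0,0)=q(0)$. It vanishes for large $|x|$, because there (7) merely adds up the letters. Thus $\Delta_l$ and each of its derivatives are uniformly bounded.

For $s\in[0,k^{1-j}]^M$ define a path $w_l(s)$, $k\le l\le n$, as follows. Run (7) from $W_k$ with $\mathbf u$ in all selected blocks, and add $s_\nu\Delta_{l_\nu}(w_{l_\nu}(s))$ at the end of the $\nu$th block. Then $W_l=w_l(k^{1-j}e)$, except inside the selected blocks, where the difference is bounded.

A step of (7) has Lipschitz constant at most $1+1/(4l)$. Hence
$$|w_l(s)-w_l(0)|\le KMk^{1-j}(l/k)^{1/4}.$$
By Lemma 10, the event that $|w_l(s)|\le2l^{3/4}$ for all $l$ and $s$ therefore has probability $1-O(n^{-\infty})$. This event is determined by the conditioning, and we work on it from now on.

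Along these paths a step of (7) has first derivative $1+O(l^{-5/4})$ and higher derivatives $O(l^{-2})$. Consequently $\partial_\nu w_n(0)=(k/l_\nu)^{j-1}q(0)(1+o(1))$. For large $n$ the numbers $\theta_\nu=\tau k^{1-j}\partial_\nu w_n(0)$ thus satisfy
$$2^{-j-1}\le|\theta_\nu|\le1.\tag{16}$$

We claim that, for each $r\ge1$, the $r$th derivative of $t\mapsto w_l(te/M)$ is bounded on $[0,Mk^{1-j}]$, uniformly in $l$, $e$ and $n$. Assume this for the derivatives of orders $1,\dots,r-1$, and let $m_l$ be the largest modulus of the $r$th derivative up to time $l$. The chain rule gives
$$1+m_{l+1}\le(1+Ka_l)(1+m_l),$$
where $a_l=l^{-5/4}$, plus $1/M$ if a selected block ends at time $l+1$. Since $m_k=0$ and $\sum a_l\le K$, the claim follows.

Taylor's formula now yields, for every fixed $N\geq 2$,
$$\tau W_n=\tau w_n(0)+\sum_\nu\theta_\nu e_\nu+R(e)+O(M^{N+1}|\tau|^{-N}),$$
where $R$ is a polynomial of degree at most $N$ with $|R(e)|\le KM^2/|\tau|$. Up to an error $O(M^{2N}n^{-\epsilon N})$, we may drop the last term and replace $e^{iR}$ by $\sum_{m<N}(iR)^m/m!$.

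For large $n$ this polynomial is bounded by $2$ on $\{0,1\}^M$, and its degree is at most $N^2$. It is thus a combination of at most $(M+1)^{N^2}$ characters $\prod_{\nu\in I}(-1)^{e_\nu}$ with $|I|\le N^2$, with coefficients bounded by $2$. By (16),
$$\Big|E\Big[e^{i\sum\theta_\nu e_\nu}\prod_{\nu\in I}(-1)^{e_\nu}\Big]\Big|\le\prod_{\nu\notin I}\cos\frac{\theta_\nu}2\le e^{-c(M-N^2)}=O(n^{-\infty}).$$
Since $N$ is arbitrary, the first assertion follows. For the second, use the Fejér kernel bound $P(W_n=w)\le T^{-1}\int_{-T}^T|Ee^{i\tau W_n}|\,d\tau$ with $T$ an arbitrarily high power of $n$. □

*Proof of Theorems* 3 *and* 4. Replace $Z_n$ by $Z_n1\{|U_n|\le\eta\}$, which changes $F_n$ by $O(n^{-\infty})$. Hats denote Fourier–Stieltjes transforms. For any decomposition $t=\tau\sqrt n+s$,
$$\hat F_n(t)=1+\mu_n^0(e^{it\cdot}-1)=\mu_n^\tau(e^{is\cdot})+O(n^{-\infty}).$$
The functions $e^{isz}$, with frequency $\tau$ and weight $1+|\tau|+|s|$, form a tame family. So do the functions $(e^{itz}-1)/t$, with frequency $0$ and weight $1+|t|$.

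Let $G_n=\Psi_{n,r}$ in the non-lattice case and $G_n=\Psi_{n,r}+R_n$ in the lattice case, with $\Gamma$ from Lemma 13(c). The derivatives $G_n'$ are uniformly bounded, so Esseen's smoothing inequality [7] gives
$$\sup_x|F_n-G_n|\le K\int_0^T\frac{|\hat F_n(t)-\hat G_n(t)|}t\,dt+\frac KT.$$
Take $T=n^{r+1}$. Since $\chi(\omega)=e^{2\pi iv/h}$, integration by parts shows that
$$\hat R_n(t)=\frac t{\omega\sqrt n}\big(J_n(t)-\overline{J_n(-t)}\big),\qquad J_n(t)=\Gamma\chi(\omega)^nn^{-\lambda}\big\langle e^{i(t-\omega\sqrt n)\cdot}\psi\big\rangle.\tag{17}$$
Here $|J_n(t)|\le Ke^{-c(t-\omega\sqrt n)^2}$.

Let $0<\epsilon'\le\epsilon<1/10$. We choose $\epsilon$ first and $\epsilon'$ afterwards. The term $\hat\Psi_{n,r}$ is negligible for $t>n^\epsilon$, and $\hat R_n(t)/t$ is negligible for $|t-\omega\sqrt n|>n^\epsilon$. In the factors $n^{K\epsilon}$ below, $K$ does not depend on $\epsilon$ or $\epsilon'$, because the two tame families do not.

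*Small and large frequencies.* By Lemma 12, the range $t\le n^\epsilon$ contributes $O(n^{K\epsilon-r/2-1/4})$. By Proposition 9, the range $t\ge n^{1/2+\epsilon'}$ contributes $O(n^{-\infty})$. In the remaining range put $\tau=t/\sqrt n$.

*Non-resonant frequencies.* Suppose that $n\delta(\tau)\ge n^\epsilon$. Apply Lemma 13(a) with $u=1$ and $m\epsilon\ge r+1$. Then take $\epsilon'$ so small that the factor $\Lambda^K$ in that bound is $O(n)$. These $t$ contribute $O(n^{-r}\log n)$.

*Resonant frequencies, non-lattice case.* Suppose that $n\delta(\tau)<n^\epsilon$. On each compact set $\delta(\tau)\ge c\tau^2$, while $n\tau^2>n^{2\epsilon}$. Hence these $\tau$ tend to infinity uniformly as $n\to\infty$. Furthermore,
$$\delta''(\tau)=E[(\xi-\xi')^2\cos\tau(\xi-\xi')]\ge2-K\delta(\tau)^{1/2},$$
so $\delta''\ge1$ wherever $\delta$ is small. Moving from $\tau$ in the direction in which $\delta$ decreases, we reach a point $\tau_0$ with
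$$\delta'(\tau_0)=0,\qquad\delta(\tau_0)\le\delta(\tau),\qquad(\tau-\tau_0)^2\le2\delta(\tau).$$
For large $n$ we thus have $t=\tau_0\sqrt n+s$ with $|s|\le n^\epsilon$ and $\gamma(\tau_0)\ge r$. By Lemma 13(b), these $t$ contribute $O(n^{K\epsilon-r})$. Taking $\epsilon$ small proves Theorem 3.

*Resonant frequencies, lattice case.* Now $\delta(\tau)\ge c\operatorname{dist}(\tau,\omega\mathbb Z)^2$. So only the windows $|t-j\omega\sqrt n|\le n^\epsilon$ with $1\le j\le Kn^\epsilon$ remain, and in these $1/t\le K/\sqrt n$. By Lemma 13(b) at the frequencies $j\omega$, the windows with $j\ge2$ together contribute $O(n^{K\epsilon-1/2-\gamma(2\omega)})$. By Lemma 13(c) and (17), the window $j=1$ contributes $O(n^{K\epsilon-3/4-\gamma})$. Since $\gamma(2\omega)>\gamma$, taking $\epsilon$ small proves Theorem 4. □

*Proof of Proposition* 5. Let $\tau=\omega$, so that $T_n=\chi S_n$. We first construct an approximate martingale. Consider
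$$\psi_n=n^\lambda\psi\sum_{j=0}^Jn^{-j/2}q_j,$$
with $q_0=1$ and polynomials $q_j$. By (9) and (11), the coefficient of $n^{\lambda-1-j/2}\psi$ in $S_n\psi_{n+1}-\psi_n$ vanishes for $j=0$. For $j\ge1$ it is
$$\tfrac12q_j''-\tfrac\kappa2zq_j'-\tfrac j2q_j+(\text{a polynomial determined by }q_0,\dots,q_{j-1}).$$
The operator acting on $q_j$ is triangular on polynomials, with diagonal entries $-(j+p\kappa)/2\ne0$. Hence we can choose $J$ and the $q_j$ so that $S_n\psi_{n+1}-\psi_n=\mathcal O(n^{-3})$.

Put $M_n=\chi^{-n}e^{i\omega W_n}\psi_n(Z_n)$, a bounded continuous function of $U_n$. We claim that, for all values of $U_n$,
$$|E(M_{n+1}\mid U_n)-M_n|\le Kn^{-2}.\tag{18}$$
Only large $n$ need be considered. For $|Z_n|\le\log n$, the claim follows from the construction. For $|Z_n|>\log n$, the bound $|\tilde f(x)|\le K|x|$ gives $|Z_{n+1}|\ge\frac12\log n$ unless $|\xi_{n+1}|>\sqrt n$. Since $|\psi_n(z)|\le Kn^\gamma e^{-\gamma z^2/2}$, both terms in (18) are then $O(n^{-\infty})$.

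By (18), the limit
$$C_k(x)=\lim_{n\to\infty}E(M_n\mid U_k=x)$$
exists uniformly in $x$ for each $k\ge0$. It is bounded and continuous, and for $k\ge1$
$$\big||C_k(x)|-|\psi_k(\sqrt k\,x)|\big|\le K/k.\tag{19}$$
In particular, $C_k(0)\ne0$ for large $k$. If Condition 2 holds, Lemma 13(c) gives
$$EC_0(U_0)=\lim_nEM_n=\Gamma\langle\psi^2\rangle=\Gamma/\sqrt\kappa.$$
We therefore put $\Gamma_0(\vartheta+a\sigma x)=\sqrt\kappa\,C_0(x)$. It remains to show that $C_0\not\equiv0$.

By the growth assumption, each map $x\mapsto x-\tilde f(x)/k$, $k\ge1$, tends to $\pm\infty$ as $x\to\pm\infty$, and so is onto. For $m>k$ we have $C_k(x)=E(C_m(U_m)\mid U_k=x)$. Hence (19) gives $\limsup_{|x|\to\infty}|C_k(x)|\le K/m$, and every $C_k$ vanishes at infinity.

Suppose that $C_{k-1}\equiv0$. By surjectivity, $EC_k(x+\xi/k)=0$ for all $x$. On each arithmetic progression with step $h/(\sigma k)$ this is a linear recurrence with constant coefficients. Its solutions that vanish at both ends form a finite-dimensional shift-invariant space. This space contains no eigenvector of the shift, that is, no non-zero geometric sequence, so it is trivial. Hence $C_k\equiv0$. Thus $C_0\equiv0$ would force $C_k\equiv0$ for all $k$, contradicting (19). □

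*Proof of Corollary* 6. If $\kappa^2=1+8\pi i\beta$ and $\alpha=\operatorname{Re}\kappa$, then $4\pi|\beta|=\alpha\sqrt{\alpha^2-1}$. So (5) is equivalent to $\alpha>2r-1$, that is, to $r/2<1/2+\gamma$. In this case Theorem 4 gives (4).

Now let $\Gamma\neq0$ and $r\ge1+2\gamma$, so that $F_n=\Psi_{n,r}+R_n+o(n^{-1/2-\gamma})$. The function $\Psi_{n,r}-\Phi-\pi_n\phi$ is $\phi$ times a polynomial of bounded degree. For any $\epsilon>0$ it therefore does not change sign on some subinterval of $[0,\epsilon]$ of length $c\epsilon$. On that subinterval, for large $n$, the function $R_n$ takes values of both signs with modulus at least
$$\frac{h|\Gamma|}{\pi\sigma}\,\phi(\epsilon)e^{-\gamma\epsilon^2}n^{-1/2-\gamma}.$$
Letting $\epsilon\to0$ gives the lower bound, which rules out (4). The same expression with $\epsilon=0$ bounds $|R_n|$ from above, so $\Psi_{n,r}$ attains the bound. □

*Proof of Corollary* 8. Here $f(x)=e^x/(1+e^x)-p$ and $V_n=N_n-p$. Thus $h=1$, $A=\sigma^2=p(1-p)$ and $B=A(1-2p)$, so that $\beta=1-2p$. Both (S2) and Proposition 5 apply. For $r=2$, condition (5) reads $2\pi|1-2p|>3\sqrt2$. For $r=3$ it reads $2\pi|1-2p|>5\sqrt6$, which never holds. □

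## REFERENCES

1. D. Belomestny, A. Naumov, and S. Samsonov, "Lower Bounds on Inference Complexity for Polyak–Ruppert Averaged Stochastic Gradient Descent", arXiv:2611.01155.
2. E. B. Davies, "Pseudo-Spectra, the Harmonic Oscillator and Complex Resonances", Proc. Roy. Soc. London Ser. A **455**, 585–599 (1999).
3. J. Dippon, "Edgeworth Expansions for Stochastic Approximation Theory", Math. Methods Statist. **17**, 44–65 (2008).
4. J. Dippon, "Asymptotic Expansions of the Robbins–Monro Process", Math. Methods Statist. **17**, 138–145 (2008).
5. D. Dolgopyat and K. Fernando, "An Error Term in the Central Limit Theorem for Sums of Discrete Random Variables", Int. Math. Res. Not. (2023).
6. D. Dolgopyat and Y. Hafouta, "Edgeworth Expansions for Independent Bounded Integer Valued Random Variables", arXiv:2011.14852.
7. C.-G. Esseen, "Fourier Analysis of Distribution Functions", Acta Math. **77**, 1–125 (1945).
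8. F. Götze and W. R. van Zwet, "An Expansion for a Discrete Non-Lattice Distribution", arXiv:2103.12018.
9. V. Konakov, E. Mammen, and L. Huang, "Local Limit Theorems and Strong Approximations for Robbins–Monro Procedures", arXiv:2304.10673.
10. A. I. Mal'cev, "Nilpotent Semigroups", Uchen. Zap. Ivanov. Gos. Ped. Inst. **4**, 107–111 (1953).
11. B. H. Neumann and T. Taylor, "Subsemigroups of Nilpotent Groups", Proc. Roy. Soc. London Ser. A **274**, 1–4 (1963).
12. J. Renz, *Konvergenzgeschwindigkeit und asymptotische Konfidenzintervalle in der stochastischen Approximation*, PhD thesis (Universität Stuttgart, 1991).
13. E. Rio, "Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions", J. Theoret. Probab. **22**, 146–163 (2009).
14. H. Robbins and S. Monro, "A Stochastic Approximation Method", Ann. Math. Statist. **22**, 400–407 (1951).
15. J. Sacks, "Asymptotic Distribution of Stochastic Approximation Procedures", Ann. Math. Statist. **29**, 373–405 (1958).
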